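\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\none}{\mathsf{none}}

\title{Secure Implementations from Insecure Noise:\\ Composed Mechanisms and Top-$k$ with Gap\\ Using Few Trusted Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Floating-point secure implementations of differential privacy usually sample all of their noise exactly and keep it secret. We show that, for a constant factor in the privacy budget, almost none of the noise has to be exact or secret. Take any adaptive composition of $k$ pure differentially private steps whose budgets are fixed in advance and sum to $\eps$, and whose output distributions on at most $n$ outcomes can be computed. We give a non-interactive implementation that is $25\eps$-differentially private for \emph{every} fixed noise table, including a public or adversarial one. If the table comes from an ordinary finite-precision sampler of sufficient accuracy, the output is within total variation distance $\beta$ of the original. In expectation the implementation then uses polynomial time, $O(1)$ passes through the composition, and $O(\log(1/\beta))$ trusted random bits, regardless of $k$, $n$ and $\eps$. For top-$k$ selection with gaps among $n$ queries we need no table. We achieve $\eps$-differential privacy with $O(\log n)$ random bits in total and $O(n\log n)$ arithmetic operations, both in expectation. For $2\le k\le n/2$ and $\eps\le1/4$, the errors and the number of bits are optimal up to constant factors.
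\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{dmns} protects individuals by randomizing what is published about them. A privacy proof typically assumes that every noise variable has exactly the stated distribution and is hidden from the attacker. Real systems can violate this assumption. Mironov \cite{mironov} showed that the rounding in a floating-point Laplace mechanism can expose its input. The usual remedy is to replace the noise source by an exact discrete sampler that is driven by secret fair bits.

Ding et al.\ \cite{secure} carried this out for Noisy Top-$k$ with Gap \cite{freegap}, which selects $k$ out of $n$ queries and estimates the differences between consecutive winners. They add exact geometric noise to every query and raise its resolution until no relevant ties remain. Secure sampling is the main cost of their algorithm. In the run they profile, it draws 42,874 geometric samples, which take about five sixths of the time. Larger applications compose many private steps, and the demand for secure randomness grows with each one \cite{gl}.

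We ask how much of this randomness has to be secure. We distinguish \emph{trusted} bits, which are fair and secret, from an \emph{untrusted} noise table. Privacy must hold for every fixed value of the table. The table may therefore be produced by a floating-point library or a weak generator, and it may be known to the attacker. A bad table can harm accuracy and running time but cannot weaken the privacy guarantee.

Our main result is that, for a broad class of compositions, the number of trusted bits does not depend on the number of steps. The construction gives new roles to the ties and gaps of \cite{secure}. We write each step as a Noisy Max over untrusted noise. We then choose one secret resolution for the whole computation and treat all candidates within that resolution of the winner as tied. A single secret integer breaks all the ties. Finally, the gaps seen during the run certify that the ties were few. This certificate lets us sample exactly from an exponential mechanism over all executions while looking at only a constant number of them on average.

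Our contributions are the following.
\begin{enumerate}
\item \textbf{A general compiler} (Theorem~\ref{thm:main}). It applies to adaptive compositions of pure differentially private steps with fixed budgets and explicit finite output distributions. Examples are repeated exponential mechanisms, clamped discrete Laplace measurements, and algorithms such as MWEM \cite{mwem} that alternate the two. For every table, the compiled algorithm is private with $25$ times the original budget. For an accurately sampled table, it reproduces the output distribution up to distance $\beta$ with $O(\log(1/\beta))$ expected trusted bits.
\item \textbf{Derandomization} (Corollary~\ref{cor:prg}). Under the standard circuit lower bound assumption for $\mathsf{P}=\mathsf{BPP}$, every such polynomial-time composition can be simulated with logarithmically many expected random bits in total. The simulation fools tests of any fixed polynomial size. Its $25\eps$ privacy guarantee does not depend on the assumption.
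\item \textbf{The randomness complexity of top-$k$ with gap} (Theorems~\ref{thm:topk} and~\ref{thm:lower}). With no table and no assumption, $O(\log n)$ expected bits give selection error $O(k\log(2n/k)/\eps)$ and error $O(k/\eps)$ in all gaps simultaneously, with probability $0.99$. For constant $\eps$, any accurate mechanism that sees only the query answers needs $\Omega(\log n)$ bits.
\end{enumerate}

These results have limits. The compiler restarts the composition and releases its output only at the end, so it does not serve a live analyst. It charges the sum of the step budgets, even when a sharper analysis of the original algorithm exists. As in \cite{secure}, running time is not treated as an output. Our constants are large, and we make no claim of a practical speedup.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} gives background. The algorithms appear in Section~\ref{sec:alg} and are analyzed in Section~\ref{sec:proofs}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

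\section{Related Work}\label{sec:related}

Secure finite-precision methods are known for additive noise \cite{cks,haney}, histograms \cite{bv}, the exponential mechanism \cite{ilvento}, and Noisy Top-$k$ with Gap \cite{secure}. They rely on trusted randomness throughout. Dodis et al.\ \cite{dodis} answer low-sensitivity queries using Santha--Vazirani sources, in which every bit is still partly unpredictable.

Canonne, Su and Vadhan \cite{csv} showed that $d$ counting queries can be answered with $O(\log d)$ expected random bits, at a polynomial cost in error. Ghentiyala \cite{ghe} gave an efficient variant that rounds all answers after one random shift. Kalinin and Pagh \cite{kp} separated public from private randomness for dithered Gaussian and Laplace mechanisms. The strongest result we know in this line is due to Ghentiyala, Kamath, Kumar and Manurangsi \cite{gkkm}. With $O(\log d)$ bits they obtain error $O(d/\eps)$ inefficiently and error $O(d\log d/\eps)$ efficiently, and they leave the gap open. Their mechanism is an exponential mechanism \cite{mt} whose score is the distance to a cell of a partition. We use scores of the same kind (see also \cite{ad}). These works concern numerical queries that are fixed in advance, whereas we also treat selection and adaptivity. The case $k=n-1$ of Theorem~\ref{thm:topk} removes the extra $\log d$ from their efficient bound.

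The closest general method is the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li \cite{ppr}, which builds on \cite{leg}. It simulates any mechanism exactly and stays private, up to a constant factor, against a decoder who sees the shared randomness. We take from these works the use of a Poisson process whose labels are independent of its arrival times. The running time in \cite{ppr} is exponential in the mutual information between data and output, which can grow linearly with $k$. Applied separately to each step, the method uses private randomness in each step. Our gap certificate avoids both costs.

We also use several other known ideas. Testing a stability condition before release goes back to Dwork and Lei \cite{dl}. Our random stopping rule is that of Liu and Talwar \cite{lt}. Feldman and Talwar \cite{ft} use pseudorandom generators in local randomizers so that privacy does not rest on a computational assumption. Topological lower bounds on randomness appear, through rounding schemes, in \cite{csv}.

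\section{Background}\label{sec:background}

\subsection{Differential Privacy}

We write $D\sim D'$ for adjacent datasets. A real function $f$ has \emph{sensitivity} $\Delta$ if $|f(D)-f(D')|\le\Delta$ whenever $D\sim D'$.

\begin{defi}[Differential Privacy \cite{dmns}]
A mechanism $\mech$ with countable range is $\eps$-differentially private if $P(\mech(D)=y)\le e^\eps P(\mech(D')=y)$ for all $D\sim D'$ and all $y$.
\end{defi}

The guarantee is preserved by post-processing and by data-independent mixtures. Under adaptive composition the budgets add.

\begin{defi}[Explicit Composition]\label{def:comp}
Fix positive rationals $\eps_1,\dots,\eps_k$ with sum $\eps$. An \emph{explicit composition} $\mech$ outputs a transcript $\tau=(\tau_1,\dots,\tau_k)$, where $\tau_s$ is drawn from a distribution $p_s(\cdot\mid\tau_{<s},D)$. For each $s$ and each history $\tau_{<s}$ we require the following.
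\begin{itemize}
\item The support is a known subset of $[n]=\{1,\dots,n\}$ that does not depend on $D$.
\item The step is $\eps_s$-differentially private. Equivalently, $\ln p_s(i\mid\tau_{<s},D)$ has sensitivity $\eps_s$ for each $i$ in the support.
\item A deterministic routine, given $\xi>0$, returns a rational number within $\xi$ of $\ln p_s(i\mid\tau_{<s},D)$.
\end{itemize}
\end{defi}

\subsection{Trusted and Untrusted Randomness}

Trusted bits are independent fair bits that the attacker does not see. A \emph{table} is an array of rational numbers, fixed independently of the data and of the trusted bits. In particular, any array of finite floating-point numbers is a table. Privacy is proved for each fixed table, so it also holds if the table is random and is published. All arithmetic that combines the table with the data is exact rational arithmetic.

\subsection{Other Distributions}\label{sec:dist}

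We use two standard facts. First, merge independent Poisson processes whose rates $p(i)$ sum to $1$, and label each arrival by the process it came from. The result is a Poisson process of rate $1$. Its labels are independent samples from $p$ and are independent of the arrival times.

Second, a \emph{Yule process} of rate $\lambda$ starts at $M(0)=1$ and jumps from $j$ to $j+1$ after an independent exponential time of rate $j\lambda$. The process $M(r)e^{-\lambda r}$ is a martingale. Suppose $\Pi(r)$ is a product of independent Yule processes whose rates sum to $1/2$. Then $\Pi(r)e^{-r/2}$ is a nonnegative martingale that starts at $1$, and the maximal inequality gives
\begin{equation}\label{eq:ville}
P\big(\exists r\ge0:\ \Pi(r)\ge x\,e^{r/2}\big)\le 1/x\qquad\text{for all }x>0.
\end{equation}

\section{Algorithms}\label{sec:alg}

\subsection{Selection Programs}

A \emph{selection program} is a finite rooted tree, independent of the data, whose leaves are at depth $k$. The children of a node are its \emph{candidates}. Each candidate has a score that depends on $D$ and has sensitivity $\Delta$. A \emph{path} runs from the root to a leaf. The \emph{greedy path} takes a candidate of largest score at every step.

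An adaptive sequence of Noisy Max calls follows the greedy path of such a program, where each score is a query answer plus noise. Once the noise is fixed, it has no effect on the sensitivity.

\subsection{Why Untrusted Noise Complicates the Implementation}

With the noise fixed, the greedy path is a deterministic function of the data. There are two natural ways to restore privacy.
\begin{itemize}
\item Option 1: Run a fresh private selection at every step. This brings back $k$ calls to a secure sampler.
\item Option 2: Run one exponential mechanism over all paths, and penalize each path by the largest margin by which one of its choices loses. With typical noise few paths have a small penalty, so the output has low entropy. However, there are exponentially many paths. A bad table can hide most of the weight in a part of the tree that a fast algorithm never visits, and we must be private for bad tables too.
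\end{itemize}
We repair Option 2 by also penalizing a path when too many small gaps occur along it. This condition involves only the nodes on that path. Even so, it bounds the number of paths of small penalty in the whole tree, for every table, and it lets us find each of them from a short code word.

\subsection{Notation and Setup for the Secure Implementation}

The following definition isolates what our sampler needs. Table~\ref{tab:notation} collects the notation.

\begin{defi}[Certified Code]
A \emph{certified code of sensitivity $\delta$} consists of
\begin{itemize}
\item a nonempty countable set $\mathcal Y$ that does not depend on the data;
\item a penalty $\sigma(D,y)\in[0,\infty)$ that has sensitivity $\delta$ for each $y\in\mathcal Y$;
\item for each $D$ and each integer $\rho\ge1$, an injection from $\{y:\sigma(D,y)<\rho\}$ to $\{0,\dots,4^\rho-1\}$.
\end{itemize}
The routine $\mathtt{Decode}(D,\rho,W)$ returns the preimage of $W$ under this injection, or $\none$ if there is no preimage.
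\end{defi}

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$\rho$&secret resolution at which scores count as tied\\
$W$&secret integer that breaks the ties\\
$c$&deficit: how far an output is from winning\\
$\kappa$&crowding: the excess of small gaps\\
$\sigma=\max(c,\kappa)$&penalty\\
$L$&number of codes\\
$\theta$&probability of giving up in a round\\
\bottomrule
\end{tabular}
\end{table}

For a path $y$ of a selection program, let $M_s(r)$ be the number of candidates at its $s$th step whose score is within $r$ of the largest score at that step. Let $c(D,y)$ be the maximum, over the $k$ steps, of the largest score minus the score chosen by $y$. Define
\begin{equation}\label{eq:penalty}
\kappa(D,y)=\sup_{r\ge0}\Big(\Big\lceil\log_2\prod_{s=1}^kM_s(r)\Big\rceil-r\Big),
\qquad \sigma(D,y)=\max\{c(D,y),\kappa(D,y)\}.
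\end{equation}
Taking $r=0$ shows that $\kappa\ge0$. The supremum is attained when $r$ equals the gap between a top score and some score at the same step. It can therefore be computed by sorting these gaps, and it is rational when the scores are.

\subsection{Secure Primitives for the Implementation}

\paragraph{Sampling the resolution.} We flip fair bits until the first $1$ and let $\rho$ be the number of flips. Then $P(\rho=j)=2^{-j}$, and the expected cost is $2$ bits.

\paragraph{Sampling the tie-breaker.} The integer $W$ consists of $2\rho$ fair bits, which is $4$ bits in expectation.

\paragraph{Sampling a rational Bernoulli variable.} We compare fair bits with the binary expansion of the success probability until they differ. The expected cost is $2$ bits.

\subsection{A Secure Implementation of Composed Mechanisms}

Algorithm~\ref{alg:sample} is the only place where trusted bits are used. It takes $L$ certified codes, where $L$ is a power of two. We call one iteration of its loop a \emph{round}, and we call Lines~\ref{line:start}--\ref{line:end} an \emph{attempt}. A round uses at most $\log_2L+10$ trusted bits in expectation.

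\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{dataset $D$; certified codes $(\sigma_\ell,\mathtt{Decode}_\ell)$ for $\ell\in[L]$; rational $\theta\in[0,1)$}
\While{$\mathtt{true}$}{
with probability $\theta$, \Return $\bot$\;
draw $\ell$ uniformly from $[L]$\;
draw $\rho\ge1$ with $P(\rho=j)=2^{-j}$\label{line:start}\;
draw $W$ uniformly from $\{0,\dots,4^\rho-1\}$\;
$y\gets\mathtt{Decode}_\ell(D,\rho,W)$\;
\If{$y\ne\none$ and $\sigma_\ell(D,y)\ge\rho-1$}{
with probability $(2+\sigma_\ell(D,y)-\rho)^{-3}$, \Return $(\ell,y)$\label{line:end}\;
}
}
\caption{Sampling from Certified Codes}\label{alg:sample}
\end{algorithm}

Algorithm~\ref{alg:decode} is the decoder for a selection program. It makes one pass through the program and reads $W$ in a mixed radix that is determined by the ties it meets. A step without a tie leaves $W$ unchanged.

\begin{algorithm}[ht]
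\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{dataset $D$; integers $\rho\ge1$ and $W\ge0$}
start the path $y$ at the root\;
\For{$s=1,\dots,k$}{
sort the candidates by decreasing score, ordering equal scores by index\;
$M\gets$ the number of candidates within $\rho$ of the largest score\;
extend $y$ by the candidate in position $1+(W\bmod M)$\;
$W\gets\floor{W/M}$\;
}
\leIf{$W=0$ and $\sigma(D,y)<\rho$}{\Return $y$}{\Return $\none$}
\caption{Decoding a Path}\label{alg:decode}
\end{algorithm}

Now fix an explicit composition and $\beta\in(0,1/2]$. Let $\theta$ be the largest power of two that is at most $\beta/1000$, and put
\[
L=\theta^{-2},\qquad m=\theta^{-4},\qquad
\xi=\big(\min_s\eps_s\big)\cdot\min\Big\{\frac1{48},\frac{\theta}{4\eps}\Big\}.
\]
The table has an entry $G_{\ell,s,i,j}$ for each $(\ell,s,i,j)\in[L]\times[k]\times[n]\times[m]$. Algorithm~\ref{alg:main} uses it to make $m$ noisy copies of every outcome of every step.

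\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{dataset $D$; an explicit composition; an untrusted table $G$}
For each $\ell\in[L]$, define a selection program implicitly. Its candidates at step $s$ are the pairs $(i,j)$, where $j\in[m]$ and $i$ is in the support of $p_s(\cdot\mid\tau_{<s},D)$. Here $\tau_{<s}$ lists the first coordinates of the earlier choices\;
Give $(i,j)$ the score $\frac{2\eps}{\eps_s}\big(\ln p_s(i\mid\tau_{<s},D)+G_{\ell,s,i,j}\big)$, with the logarithm replaced by its rational approximation to accuracy $\xi$\;
Run Algorithm~\ref{alg:sample} on these programs, using the penalty \eqref{eq:penalty} and Algorithm~\ref{alg:decode}\;
\Return the first coordinates $\tau$ of the returned path, or $\bot$ if no path was returned\;
\caption{Composition with Untrusted Noise (Secure)}\label{alg:main}
\end{algorithm}

Accuracy, unlike privacy, needs an assumption on the table. In an \emph{ideal table}, $G_{\ell,s,i,j}$ is minus the logarithm of the $j$th arrival time of a Poisson process of rate $1$. The processes for different triples $(\ell,s,i)$ are independent. A random rational table is \emph{faithful} if it can be coupled with an ideal table so that, with probability at least $1-\theta$, all entries agree to within $\xi$.

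Ordinary inverse transform sampling gives a faithful table. The ideal entries have the form $-\ln(-\ln U_1-\dots-\ln U_j)$ and involve $N=Lknm$ uniform variables in total. With probability at least $1-\theta$, all of these variables are at least $\theta/(2N)$ away from $0$ and $1$. Near such a point the partial derivatives of the entries are $O(N^2/\theta^2)$. Hence $O(\log(N/(\theta\xi)))$ bits of working precision suffice.

\subsection{A Secure Implementation of Top-$k$ with Gap}\label{sec:topk}

Let $q_1,\dots,q_n$ be rational answers to queries of sensitivity $1$. Let $1\le k<n$ and let $\eps>0$ be rational. We return distinct indices $j_1,\dots,j_{k+1}$ and gaps $g_1,\dots,g_k$. The output has \emph{selection error} at most $\alpha$ if $q_i\le q_{j_a}+\alpha$ for all $a\le k+1$ and all $i\notin\{j_1,\dots,j_a\}$. It has \emph{gap error} at most $\alpha'$ if $|g_a-(q_{j_a}-q_{j_{a+1}})|\le\alpha'$ for all $a\le k$.

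For this problem we replace the table by noise with a short seed. Put $K=k+1$ and $J=\ceil{\log_2(n/K)}$. Let $\Gamma$ be the smallest power of two that is at least $2^{12}K$. A \emph{seed} consists of a shift $u\in\{0,\dots,\Gamma-1\}$ and an affine Toeplitz map over $\mathbb F_2$ from $\ceil{\log_2n}$ bits to $J$ bits. Let $\nu_i$ be the number of leading zeros in the image of $i-1$, as in distinct-element sketches \cite{ams}. A seed has $O(\log n)$ bits. For a uniform seed, the $\nu_i\in\{0,\dots,J\}$ are pairwise independent and satisfy $P(\nu_i\ge j)=2^{-j}$ for $0\le j\le J$. Define
\[
z_i=\eps q_i/6,\qquad v_i=z_i+\Gamma\nu_i+u .
\]

Each seed determines a code. Call an integer $t$ a \emph{level}, and let its cell be $[\Gamma t,\Gamma(t+1)]$. Order pairs (index, level) by decreasing level and then by increasing index. An element $y\in\mathcal Y$ is a set of pairs $\{(i,t_i):i\in S\}$ with $S\subseteq[n]$ and $|S|=K$. Let $(i_*,t_*)$ be its last pair. For $j\notin S$, let $\bar t_j$ be the largest level at which $j$ would come after this pair. Thus $\bar t_j=t_*$ if $j>i_*$, and $\bar t_j=t_*-1$ otherwise. The deficit $c(D,y)$ is the $\ell_\infty$ distance from $v$ to the box
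\[
B_y=\big\{x\in\mathbb R^n:\ \Gamma t_i\le x_i\le\Gamma(t_i+1)\text{ for }i\in S,\quad x_j\le\Gamma(\bar t_j+1)\text{ for }j\notin S\big\}.
\]
The first $K$ of the pairs $(i,\floor{v_i/\Gamma})$ form an element of deficit $0$.

Let $v_{(K)}$ be the $K$th largest coordinate of $v$. For $r\ge0$, define the pool of relevant queries and the part of it that lies near a cell boundary:
\[
R(r)=\{i:v_i\ge v_{(K)}-\Gamma-2r\},\qquad
A(r)=\{i\in R(r):\operatorname{dist}(v_i,\Gamma\mathbb Z)\le r\}.
\]
With $b(r)=\ceil{\log_2(\floor{2r/\Gamma}+2)}$ and $w(r)=\ceil{\log_2(|R(r)|/K)}$, put
\begin{equation}\label{eq:topkpenalty}
\begin{gathered}
\Psi(r)=\min\big\{b(r)\,|A(r)|,\ K(b(r)+w(r)+2)\big\},\\
\kappa(D)=\sup_{r\ge0}\big(\Psi(r)-r\big),\qquad \sigma(D,y)=\max\{c(D,y),\kappa(D)\}.
\end{gathered}
\end{equation}
Lemma~\ref{lem:topkcode} gives the decoder, and Algorithm~\ref{alg:topk} is the resulting mechanism.

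\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{rational answers $q_1,\dots,q_n$ to queries of sensitivity $1$; $k<n$; rational $\eps$}
run Algorithm~\ref{alg:sample} with $\theta=0$ and one code for each seed\;
let $u$ and $\nu$ be given by the returned seed, and let $y=\{(i,t_i):i\in S\}$\;
\lFor{$i\in S$}{$\widehat q_i\gets\frac6\eps\big(\Gamma(t_i-\nu_i+\frac12)-u\big)$}
list $S$ as $j_1,\dots,j_{k+1}$ by decreasing $\widehat q_i$, ordering equal values by index\;
\lFor{$a=1,\dots,k$}{$g_a\gets\widehat q_{j_a}-\widehat q_{j_{a+1}}$}
\Return the indices $j_a$, the gaps $g_a$ and the estimates $\widehat q_{j_a}$\;
\caption{Top-$k$ with Gap (Logarithmic Randomness)}\label{alg:topk}
\end{algorithm}

\section{Proofs}\label{sec:proofs}

\subsection{Composed Mechanisms}

\begin{thm}\label{thm:main}
Let $\mech$ be an explicit composition with total budget $\eps$, and let $\beta\in(0,1/2]$.
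\begin{enumerate}
\item For every table, Algorithm~\ref{alg:main} is $25\eps$-differentially private and makes $O(1/\beta)$ rounds in expectation.
\item Suppose the table is faithful, and take probabilities over both the table and the trusted bits. For every $D$, the output is within total variation distance $\beta$ of $\mech(D)$. In expectation the algorithm makes $O(1)$ rounds and uses $O(\log(1/\beta))$ trusted bits.
\end{enumerate}
The implied constants are absolute. A round evaluates the distribution of each of the $k$ steps at most once. Its remaining work takes expected time polynomial in $k$, $n$, $1/\beta$ and the bit lengths of the numbers involved.
\end{thm}

The proof has three parts. We first compute the output distribution of Algorithm~\ref{alg:sample}. We then show that every selection program is a certified code, which gives privacy. Last, we show that with an ideal table an attempt succeeds with constant probability and hardly biases the transcript.

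\begin{lem}\label{lem:sample}
Let $h(x)=8^{-\floor x-1}(1+x-\floor x)^{-3}$ and $Z=\frac1L\sum_{\ell,y}h(\sigma_\ell(D,y))$. Algorithm~\ref{alg:sample} makes $1/(\theta+(1-\theta)Z)$ rounds in expectation, and
\[
P(\ell,y)=\frac{(1-\theta)\,h(\sigma_\ell(D,y))/L}{\theta+(1-\theta)Z},\qquad
P(\bot)=\frac{\theta}{\theta+(1-\theta)Z}.
\]
If the penalties in two runs differ by at most $\delta$ for every $(\ell,y)$, their output probabilities differ by a factor of at most $e^{6\delta}$. In particular, codes of sensitivity $\delta$ give $6\delta$-differential privacy.
\end{lem}

\begin{proof}
Fix $\ell$ and $y$, and write $\sigma=\sigma_\ell(D,y)$. An attempt can accept $y$ only if $\rho-1\le\sigma<\rho$, that is, if $\rho=\floor\sigma+1$. For this $\rho$, exactly one value of $W$ decodes to $y$. The attempt therefore accepts $y$ with probability
\[
2^{-\rho}\cdot4^{-\rho}\cdot(2+\sigma-\rho)^{-3}=h(\sigma).
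\]
So $0<Z\le1$. The rounds are independent and identically distributed, which gives the formulas.

The function $h$ is continuous, including at the integers, and $|(\ln h)'|\le3$ between consecutive integers. If each penalty changes by at most $\delta$, then each numerator and the common denominator change by a factor of at most $e^{3\delta}$.
\end{proof}

\begin{lem}\label{lem:pathcode}
For a selection program with scores of sensitivity $\Delta$, the penalty \eqref{eq:penalty} and Algorithm~\ref{alg:decode} form a certified code of sensitivity $2\Delta$. More generally, changing all scores by at most $\Delta$ changes all penalties by at most $2\Delta$.
\end{lem}

\begin{proof}
Fix a path, and use primes for quantities after the change. The gap between the top score at a node and the score of any fixed candidate changes by at most $2\Delta$. Hence $c'\le c+2\Delta$ and $M'_s(r)\le M_s(r+2\Delta)$. For every $r\ge0$,
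\[
\Big\lceil\log_2\prod_sM_s'(r)\Big\rceil-r\le
\Big\lceil\log_2\prod_sM_s(r+2\Delta)\Big\rceil-(r+2\Delta)+2\Delta\le\kappa+2\Delta .
\]
Thus $\sigma'\le\sigma+2\Delta$, and the reverse bound follows by symmetry.

Now suppose $\sigma(D,y)<\rho$, and write $M_s=M_s(\rho)$. Since $c<\rho$, the $s$th choice of $y$ is in some position $1+d_s$ with $0\le d_s<M_s$. Encode $y$ by
\[
W=d_1+M_1d_2+M_1M_2d_3+\dots+M_1\cdots M_{k-1}d_k .
\]
Then $W<\prod_sM_s\le2^{\rho+\kappa}<4^\rho$. The radix $M_s$ depends only on the choices before step $s$. By induction on $s$, Algorithm~\ref{alg:decode} recovers each $d_s$ from $W$, and it ends with quotient $0$. So the encoding is injective. Conversely, if the algorithm ends with quotient $0$ on a path of penalty less than $\rho$, then its input was the encoding of that path.
\end{proof}

Neither lemma assumes anything about the noise. Both also hold for real scores, if we view the algorithms as mathematical procedures. The next lemma describes the gaps under ideal noise. It is a classical property of exponential spacings.

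\begin{lem}\label{lem:yule}
Let $T_1<T_2<\cdots$ be the arrivals of a Poisson process of rate $1$. For $\lambda>0$, the count $M(r)=|\{j:T_j\le T_1e^{\lambda r}\}|$ is a Yule process of rate $\lambda$.
\end{lem}

\begin{proof}
The density of $(T_1,\dots,T_a)$ is $e^{-t_a}$ on $0<t_1<\dots<t_a$. Change variables to $t_a$ and $x_j=\ln(t_{j+1}/t_j)$ for $j<a$. The Jacobian is $\prod_{j<a}t_j=t_a^{a-1}\prod_{j<a}e^{-jx_j}$. So the $x_j$ are independent exponential variables with rates $j$. The time that $M$ spends at $j$ is $x_j/\lambda$.
\end{proof}

\begin{lem}\label{lem:attempt}
Run Algorithm~\ref{alg:main} with an ideal table and exact logarithms, and fix $D$. Given the table, let $a_\ell(\tau)$ be the probability that an attempt with program $\ell$ accepts a path with transcript $\tau$. Let $\zeta=\E\sum_\tau a_\ell(\tau)$. Then $\zeta\ge1/48$ and
\[
\sum_\tau\Big|\frac{\E\,a_\ell(\tau)}{\zeta}-P(\mech(D)=\tau)\Big|\le576\,\theta .
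\]
\end{lem}

\begin{proof}
We first study an \emph{unlimited attempt}, in which the copy number $j$ ranges over all positive integers instead of $[m]$. Represent its acceptance coin by an independent uniform variable $U$. Put $\lambda_s=\eps_s/(2\eps)$, so that $\sum_s\lambda_s=1/2$.

\emph{Independence.} Condition on $\rho,W,U$ and on the table entries for the steps before $s$. This determines the history $\tau_{<s}$. Divide the arrival times that belong to outcome $i$ at step $s$ by $p_s(i\mid\tau_{<s},D)$, and merge them over $i$. By Section~\ref{sec:dist}, we obtain a Poisson process $\mathbf T_s$ of rate $1$. Its labels are independent samples from $p_s(\cdot\mid\tau_{<s},D)$ and are independent of $\mathbf T_s$. An arrival at time $T$ has score $-(\ln T)/\lambda_s$.

The position that Algorithm~\ref{alg:decode} chooses at step $s$ is a function of $\rho,W,\mathbf T_1,\dots,\mathbf T_s$. So the label $\tau_s$ in that position has conditional distribution $p_s(\cdot\mid\tau_{<s},D)$, independently of $\mathbf T_s$. Multiplying these conditional laws over $s$ shows that
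\begin{itemize}
\item the $\mathbf T_s$ are independent Poisson processes of rate $1$, independent of $(\rho,W,U)$;
\item $\tau$ has the law of $\mech(D)$ and is independent of $(\rho,W,U,\mathbf T_1,\dots,\mathbf T_k)$.
\end{itemize}
The final quotient, the deficit, the crowding and the decision to accept are all functions of this last tuple. If $\zeta_\infty$ is the acceptance probability, the unlimited attempt therefore accepts with transcript $\tau$ with probability exactly $\zeta_\infty P(\mech(D)=\tau)$. By Lemma~\ref{lem:yule}, the $M_s$ along the visited path are independent Yule processes with rates $\lambda_s$. Write $\Pi(r)=\prod_sM_s(r)$.

\emph{Acceptance.} The description of the $M_s$ also holds for the greedy path, which is the path visited when $W=0$. We have $\Pi(2)=1$ with probability $e^{-1}$. Given this event, the Markov property and \eqref{eq:ville} show that with probability at least $1/2$,
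\[
\Pi(r)<2e^{(r-2)/2}\le2^{r-1}\qquad\text{for all }r\ge2 .
\]
In that case the greedy path has $\kappa=0$, and so $\sigma=0$. Restricting to $j\le m$ keeps the same greedy path and can only decrease its counts $M_s(r)$. Hence $\zeta\ge h(0)/(2e)=1/(16e)>1/48$.

\emph{Truncation.} Let $r_0=6\ln(1/\theta)$. Consider three events for the unlimited attempt.
\begin{itemize}
\item $\rho>r_0$. This has probability at most $2^{1-r_0}\le\theta$.
\item $M_s(r_0)>m$ for some $s$. By Markov's inequality for $M_s(r_0)-1$, this has probability at most $\sum_s(e^{\lambda_sr_0}-1)/m\le e^{r_0/2}/m=\theta$.
\item $\ceil{\log_2\Pi(r)}>r$ for some $r\ge r_0$. Then $\Pi(r)>2^{r-1}\ge\frac12e^{r_0/6}e^{r/2}$, because $\ln2>2/3$. By \eqref{eq:ville}, this has probability at most $2\theta$.
\end{itemize}
Suppose that none of them occurs, and run the actual attempt with the same randomness. At each step, a candidate within $r_0$ of the top is among the first $m$ merged arrivals, so its copy number is at most $m$. By induction, the two attempts visit the same path and have the same $M_s(r)$ for $r\le r_0$. For $r\ge r_0$, the terms in the supremum in \eqref{eq:penalty} are at most $0$ in both attempts. So the penalties and the decisions agree.

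The two attempts thus differ with probability at most $4\theta$. It follows that $|\zeta-\zeta_\infty|\le4\theta$ and
\[
\sum_\tau\big|\E\,a_\ell(\tau)-\zeta_\infty P(\mech(D)=\tau)\big|\le8\theta .
\]
The sum in the lemma is therefore at most $12\theta/\zeta\le576\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any table. A score at step $s$ has sensitivity at most
\[
\frac{2\eps}{\eps_s}(\eps_s+2\xi)\le\frac{25\eps}{12}.
\]
By Lemma~\ref{lem:pathcode}, the codes have sensitivity $25\eps/6$. By Lemma~\ref{lem:sample} and post-processing, Algorithm~\ref{alg:main} is $25\eps$-differentially private. It makes at most $1/\theta$ rounds in expectation. This proves the first part. The cost of a round follows from Algorithm~\ref{alg:decode} and the remark after \eqref{eq:penalty}, since a path meets at most $knm$ candidates.

For the second part, begin with an ideal table and exact logarithms. Put $\bar a(\tau)=\frac1L\sum_\ell a_\ell(\tau)$ and $\theta'=\theta/(1-\theta)\le2\theta$. Then $Z=\sum_\tau\bar a(\tau)$. By Lemma~\ref{lem:sample}, given the table, the probability of output $\tau$ is $\bar a(\tau)/(\theta'+Z)$. The variable $Z$ is an average of $L$ independent variables in $[0,1]$ with mean $\zeta$, so $\E|Z-\zeta|\le1/(2\sqrt L)=\theta/2$. Therefore
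\[
\sum_\tau\Big|\E\frac{\bar a(\tau)}{\theta'+Z}-\frac{\E\,\bar a(\tau)}{\zeta}\Big|
\le\E\Big[\frac{Z}{\theta'+Z}\cdot\frac{|\theta'+Z-\zeta|}{\zeta}\Big]
\le48\Big(2\theta+\frac\theta2\Big)=120\,\theta .
\]
The mechanism $\mech$ never returns $\bot$. So the total variation distance from $\mech(D)$ is at most the sum over $\tau$ of the absolute differences in probability. With Lemma~\ref{lem:attempt}, this is at most $696\theta$.

Now use a faithful table and approximate logarithms. Except with probability $\theta$, every score is within $(2\eps/\eps_s)\cdot2\xi\le\theta$ of its ideal value. In that case Lemmas~\ref{lem:pathcode} and~\ref{lem:sample} show that the output probabilities change by a factor of at most $e^{12\theta}$. This is a total variation distance of at most $12\theta$. The overall distance is at most $709\theta\le\beta$.

In particular, $P(\bot)\le709\theta$. For every table, Lemma~\ref{lem:sample} shows that the expected number of rounds is $P(\bot)/\theta$. Averaged over the table, this is at most $709$. By Wald's identity for each table, the expected number of trusted bits is at most $709(\log_2L+10)=O(\log(1/\beta))$.
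\end{proof}

Since privacy holds for every table, we can also use a pseudorandom one. Assume that some language in $\mathsf{DTIME}(2^{O(t)})$ requires circuits of size $2^{\Omega(t)}$ for all large input lengths $t$. Impagliazzo and Wigderson \cite{iw} show that for every $S$ there is then a generator with the following properties. It maps $O(\log S)$ bits to $S$ bits in time polynomial in $S$, and no circuit of size $S$ distinguishes its output from uniform with advantage more than $1/S$.

\begin{cor}\label{cor:prg}
Make the assumption above and fix $C\ge1$. Let $\mech$ be a uniform family of explicit compositions on datasets of length at most $T$. Suppose that $k$ and $n$ are polynomial in $T$, that the budgets and supports are computable in time polynomial in $T$, and that the routine in Definition~\ref{def:comp} runs in time polynomial in $T$ and $\log(1/\xi)$. Then there is a $25\eps$-differentially private algorithm that uses polynomial time and $O(\log T)$ random bits in total, both in expectation. For every $D$, no circuit of size $T^C$ distinguishes its output from $\mech(D)$ with advantage more than $T^{-C}$.
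\end{cor}

\begin{proof}
Take $\beta=T^{-C}$. Draw a seed, expand it with the generator, turn the result into a table by inverse transform sampling, and run Algorithm~\ref{alg:main}. This is a data-independent mixture of $25\eps$-differentially private algorithms.

For every such table the expected running time is polynomial. Stopping the algorithm after a suitable polynomial number of operations therefore changes its output with probability at most $\theta$. Fix $D$ and a test circuit. The table sampler, the stopped algorithm and the test together form a randomized circuit of polynomial size. Take $S\ge1/\theta$ larger than this size. By averaging over the trusted bits, the generator changes the acceptance probability of this circuit by at most $\theta$. With the bound in the proof of Theorem~\ref{thm:main}, the advantage of the test is at most $712\theta\le\beta$.

Applying this to the test for $\bot$ shows that the expected number of rounds is at most $712$. The seed and each round use $O(\log T)$ bits in expectation.
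\end{proof}

\subsection{Top-$k$ with Gap}

\begin{thm}\label{thm:topk}
Algorithm~\ref{alg:topk} is $\eps$-differentially private. On every input it uses $O(\log n)$ fair bits and $O(n\log n)$ arithmetic operations in expectation. For every integer $x\ge0$, with probability at least $1-2^{4-x}$, its selection error is $O((k\log(2n/k)+x)/\eps)$ and every returned gap and estimate has error $O((k+x)/\eps)$.
\end{thm}

We show that every seed gives a certified code, and that on every input at least half of the seeds have no crowding.

\begin{lem}\label{lem:topkcode}
For every seed, \eqref{eq:topkpenalty} is the penalty of a certified code of sensitivity $\eps/6$. The penalty and the decoder can be computed with $O(n\log n)$ arithmetic operations.
\end{lem}

\begin{proof}
Put $\delta=\eps/6$. On an adjacent dataset, each $v_i$ and $v_{(K)}$ move by at most $\delta$. So $c$ changes by at most $\delta$. Also $R'(r)\subseteq R(r+\delta)$ and $A'(r)\subseteq A(r+\delta)$. Hence $\Psi'(r)\le\Psi(r+\delta)$, which gives $\kappa'\le\kappa+\delta$. By symmetry, $\sigma$ has sensitivity $\delta$.

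Suppose $\sigma(D,y)<\rho$, and choose $x\in B_y$ within distance $\rho$ of $v$. Only the $K-1$ coordinates in $S\setminus\{i_*\}$ can exceed $\Gamma(t_*+1)$. So for $i\in S$ we have $x_i\ge\Gamma t_*\ge x_{(K)}-\Gamma$, and therefore $S\subseteq R(\rho)$.

Let $\underline t_i=\ceil{(v_i-\rho)/\Gamma}-1$, the lowest level whose cell is within $\rho$ of $v_i$. For $i\in S$, the \emph{offset} $t_i-\underline t_i$ lies between $0$ and the number of multiples of $\Gamma$ in $[v_i-\rho,v_i+\rho]$. This number is at most $\floor{2\rho/\Gamma}+1$. So the offset fits in $b(\rho)$ bits, and it is $0$ unless $i\in A(\rho)$. There are two ways to encode $y$.
\begin{itemize}
\item Give offset $0$ to every index outside $S$, and list the offsets of the indices in $A(\rho)$. This takes $b(\rho)|A(\rho)|$ bits and determines a level for every index in $R(\rho)$. For $j\notin S$ we have $v_j-\rho\le\Gamma(\bar t_j+1)$, so $\underline t_j\le\bar t_j$. Hence $y$ consists of the first $K$ of the resulting pairs.
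\item Describe $S$ as a subset of $R(\rho)$ by the Elias--Fano code \cite{elias}, and list its $K$ offsets. That is, cut $R(\rho)$ into $K$ consecutive blocks of size at most $2^{w(\rho)}$. Write the numbers of elements of $S$ in the blocks in unary, using $2K$ bits, and then write the position of each element within its block. The total is $K(b(\rho)+w(\rho)+2)$ bits.
\end{itemize}
The two lengths do not depend on $y$. Use the shorter encoding, or the first if they are equally long. Its length is $\Psi(\rho)\le\rho+\kappa<2\rho$, which gives the required injection. To decode $W$, invert the encoding and then check that the result has penalty less than $\rho$ and encodes to $W$.

It remains to compute $\kappa$. The function $\Psi$ is a nondecreasing, right-continuous step function. The second term of the minimum gives $\Psi(r)\le r$ for $r\ge\Gamma\ceil{\log_2n}$. Below that point $\Psi$ has $O(n)$ jumps, which occur when an index enters $R$ or $A$ or when $b$ increases. Sorting these points and sweeping through them gives $\kappa$. The hashing, the deficit and the decoding also take $O(n\log n)$ operations.
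\end{proof}

\begin{lem}\label{lem:seed}
For every input, $\kappa=0$ for at least half of the seeds.
\end{lem}

\begin{proof}
Draw a uniform seed. Put $f_i=\floor{z_i/\Gamma}+\nu_i$. This does not depend on $u$, and $f_i\le v_i/\Gamma<f_i+2$.

\emph{The pool is small.} First suppose $n\ge8K$. Let $N(t)=|\{i:f_i\ge t\}|$ and $\mu(t)=\E N(t)$. We have $P(f_i\ge t-1)\le2P(f_i\ge t)+2^{-J}$ and $n2^{-J}\le K$. Hence
\[
\mu(t-1)+K\le2(\mu(t)+K).
\]
Let $t_0$ be the largest integer with $\mu(t_0)\ge8K$. Starting the recursion at $t_0+1$ gives $\mu(t_0-3-j)\le144K\cdot2^j$ for all $j\ge0$.

By pairwise independence, $N(t_0)$ has variance at most $\mu(t_0)$. Since $K\ge2$, Chebyshev's inequality gives $P(N(t_0)<K)\le8/(49K)<0.09$. By Markov's inequality,
\[
P\big(\exists j\ge0:\ N(t_0-3-j)>2^{11}K4^j\big)\le\frac{144}{2^{11}}\sum_{j\ge0}2^{-j}<0.15 .
\]
Suppose that neither event occurs. Then $v_{(K)}\ge\Gamma t_0$. If $j=\floor{2r/\Gamma}$, every $i\in R(r)$ has $v_i>\Gamma(t_0-2-j)$ and thus $f_i\ge t_0-3-j$. Let $Q=\{i:f_i\ge t_0-3\}$. We have shown that with probability at least $0.76$,
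\begin{equation}\label{eq:pool}
|R(r)|\le2^{11}K\,4^{\floor{2r/\Gamma}}\ \text{ for all }r\ge0,\qquad R(r)\subseteq Q\ \text{ for all }r<\Gamma/2 .
\end{equation}
The set $Q$ is independent of $u$, and $\E|Q|\le144K$. If $n<8K$, the same conclusions hold trivially with $Q=[n]$.

\emph{Few values are near a boundary.} We use the covering argument from the Hardy--Littlewood maximal inequality. Fix $Q$, and place the points $-z_i$ for $i\in Q$ on the circle $\mathbb R/\Gamma\mathbb Z$. Call a shift $u$ \emph{bad} if, for some $r\in[0,\Gamma/2)$, the number $n_u$ of these points within distance $r$ of $u$ exceeds $r$. Then $n_u\ge1$. The arc of radius $r+\frac12$ around $u$ therefore has length at most $3n_u$, and it contains at least $n_u$ points.

Choose one such arc for each bad shift, and pass to a minimal subfamily with the same union. If three arcs share a point, one of them is covered by the other two. So the subfamily covers each point at most twice, and its total length is at most $6|Q|$. The union contains the unit arc around every bad shift. Hence there are at most $6|Q|$ bad shifts, and $u$ is bad with probability at most $6\cdot144K/\Gamma<0.22$.

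\emph{Conclusion.} With probability more than $1/2$, \eqref{eq:pool} holds and $u$ is not bad. For $r<\Gamma/2$ we then have $b(r)=1$ and $\Psi(r)\le|A(r)|\le r$, because $v_i\equiv z_i+u\pmod\Gamma$. For $j=\floor{2r/\Gamma}\ge1$ we have $b(r)\le j+1$ and $w(r)\le11+2j$. So
\[
\Psi(r)\le K(3j+14)\le17Kj\le\Gamma j/2\le r .
\]
Thus $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
By Lemmas~\ref{lem:sample} and~\ref{lem:topkcode}, the returned seed and $y$ are jointly $\eps$-differentially private. The rest of the algorithm is post-processing.

Every seed has an element of deficit $0$. By Lemma~\ref{lem:seed}, $Z\ge h(0)/2=1/16$. So there are at most $16$ rounds in expectation. In expectation each uses $O(\log n)$ bits and $O(n\log n)$ operations.

A round can accept an element with $\sigma\ge x$ only if $\rho>x$, which has probability $2^{-x}$. The returned element therefore has $c<x$ with probability at least $1-16\cdot2^{-x}$. Assume this holds. For $i\in S$ we have $|v_i-\Gamma(t_i+\frac12)|\le\Gamma/2+x$, and so
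\[
|\widehat q_i-q_i|\le\frac6\eps\Big(\frac\Gamma2+x\Big).
\]
Twice this quantity bounds the error of each gap, and also the amount by which the true answers of two elements of $S$ can be out of order. For $i\in S$ and $j\notin S$ we have $v_j\le\Gamma(t_*+1)+x\le v_i+\Gamma+2x$. Since $0\le\nu_i,\nu_j\le J$,
\[
q_j\le q_i+\frac6\eps\big(\Gamma(J+1)+2x\big).
\]
The theorem follows because $\Gamma=O(k)$ and $J+1=O(\log(2n/k))$.
\end{proof}

For $k=n-1$ the algorithm estimates all $n$ queries. Summing the tail bound shows that its expected maximum error is $O(n/\eps)$. This is the efficient bound mentioned in Section~\ref{sec:related}.

\section{Lower Bounds}\label{sec:lower}

We now consider mechanisms that, like Noisy Top-$k$ with Gap, see only the query answers and are private for every list of queries of sensitivity $1$. Such a mechanism must treat $q$ and $q'$ as adjacent whenever $\|q-q'\|_\infty\le1$. The two error bounds below are standard packing arguments \cite{ht}, which we include for completeness.

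\begin{thm}\label{thm:lower}
Let such a mechanism be $\eps$-differentially private. Suppose that on every $q\in\mathbb Z^n$ it uses at most $B$ fair bits in expectation and, with probability at least $1/2$, has selection error at most $\alpha<\infty$. Then
\[
B\ge\tfrac12\big(\log_2n-\eps\log_2e\big),\qquad
\alpha+1\ge\frac1\eps\ln\Big(\frac12\binom nk\Big).
\]
If, on every $q$ with probability at least $1/2$, it has both selection error at most $\alpha$ and gap error at most $\alpha'$, then $2\alpha'+1\ge(k-1)(\ln2)/\eps$.
\end{thm}

\begin{proof}
The entropy of $j_1$ is at most $B$ \cite{ky}. By Markov's inequality, the values of $j_1$ that have probability less than $2^{-2B}$ have total probability less than $1/2$. So for each $q$ there is an index $\chi(q)$ that equals $j_1$ with probability at least $2^{-2B}$ and satisfies $q_{\chi(q)}\ge\max_iq_i-\alpha$.

Consider the simplex $\{x\in\mathbb R^n_{\ge0}:\sum_ix_i=n(\alpha+2)\}$. Let $F_i$ be the closure of the set of its points with $\chi(\floor x)=i$, where the floor is taken coordinatewise. Some coordinate of $\floor x$ exceeds $\alpha$, so $\chi(\floor x)$ is in the support of $x$. Thus, for every $I\subseteq[n]$, the face spanned by the vertices in $I$ is covered by the $F_i$ with $i\in I$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed sets with this covering property have a common point $x^*$.

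For each $i$, take a point $x$ with $\chi(\floor x)=i$ and $\|x-x^*\|_\infty<1$. Then $\|\floor x-\floor{x^*}\|_\infty\le1$. By privacy, on input $\floor{x^*}$ we have $P(j_1=i)\ge e^{-\eps}2^{-2B}$. Summing over $i$ gives the bound on $B$.

For the selection error, take the inputs that equal $\floor\alpha+1$ on a set of size $k$ and $0$ elsewhere. On each of them, $\{j_1,\dots,j_k\}$ is that set with probability at least $1/2$. Comparing with the zero input gives $\frac12\binom nk e^{-\eps(\alpha+1)}\le1$.

For the gap error, start from a decreasing integer vector whose consecutive differences exceed $\alpha+2\alpha'+1$. Add either $0$ or $\floor{2\alpha'}+1$ to each of its first $k$ coordinates. On each of these $2^k$ inputs, an accurate output has $j_a=a$ for all $a$. Any two of the inputs differ by more than $2\alpha'$ in one of their first $k$ gaps, so no output is accurate for both. Comparing with the starting vector gives $2^{k-1}e^{-\eps(2\alpha'+1)}\le1$.
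\end{proof}

For $2\le k\le n/2$ and $\eps\le1/4$, Algorithm~\ref{alg:topk} matches all three bounds up to constant factors.

\section{Conclusion}\label{sec:conclusion}

We showed that an explicit composition of pure differentially private steps can be run on untrusted noise, at a constant factor in the budget, with a number of trusted bits that does not depend on its length. The gaps along a single execution provide a certificate that is valid for every noise table. For top-$k$ with gap, the same sampler works with explicit noise and gives matching upper and lower bounds on total randomness for constant $\eps$. It remains open how far the factor $25$ can be reduced in polynomial time, and whether the method extends to live interaction or to parallel composition.

\end{document}
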